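# Contextual Bandits with Unobserved Interference: The Price of a Hidden Network Is Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interference, the action assigned to one unit changes the rewards of others. Bandit algorithms that account for this typically observe the interference network, or learn it by revisiting the same units. We study contextual bandits in which every round brings $N$ new units, joined by a new network that is never observed. For every finite policy class and every context distribution, we determine the cost of the missing network up to logarithmic factors. It is the hereditary discrepancy $H$ of the policy class on $N$ random units. Suppose interactions have order $s$ and the average reward of a round fluctuates on the scale $\sigma$. After $T\ge\sigma^2N^{2s}$ rounds, the minimax error of estimating the optimal value, and of selecting a policy, is $\sigma H^s/\sqrt T$. Under additive interference, a local version of $H$ determines the minimax cumulative regret up to an additive start-up cost. For linear rules in $d$ dimensions and $\sigma^2=1/N$, the long-horizon regret is $N^{1-1/(2d)}\sqrt T$. Our algorithms use only the average reward of each round, while our lower bounds cover adaptive algorithms that see every individual reward.

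## 1 Introduction

A decision maker who treats many units at once must account for their effects on each other. Xu, Lu and Song (2024) formulated this as a contextual bandit with several units per round, and studied regret and inference on the optimal value. They assume that the interference matrix of each round is known, and they leave unknown matrices as an open problem.

The unknown case is common. A health program that visits a new village each week records the residents' characteristics, but rarely their contacts. An advertiser knows the profiles of today's visitors, but not who talks to whom. Both need to know how much is lost without network data.

There are two obstacles. **First**, a network that is redrawn in every round cannot be learned, so a reward cannot be attributed to the actions that caused it. **Second**, the two standard designs are wasteful. Deploying one policy per round tests policies one at a time. Randomizing units independently tests them all at once, but measures each action against the noise of the whole population.

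We show that the best compromise is governed by combinatorial discrepancy. Our contributions are as follows.

- We find the minimax error of policy evaluation, optimal value estimation and policy selection, for every finite policy class and every fixed interaction order. In the model of Xu et al., hiding the network multiplies the error by the hereditary discrepancy of the class.
- Under additive interference, we characterize the minimax regret for every such class. We need no linear payoff, margin condition or clipping.
- We compute the rates for linear rules and decision trees.

For additive interference with $\sigma^2=1/N$, the rates below are tight up to logarithms. With an observed network, the estimation error is $1/\sqrt{NT}$ for both classes.

| Policy class | Error for the optimal value ($T\ge N$) | Cumulative regret ($T\ge N^3$) |
|---|---|---|
| Linear rules in $\mathbb R^d$ | $N^{-1/(2d)}/\sqrt T$ | $N^{1-1/(2d)}\sqrt T$ |
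| Trees of fixed depth $\ge2$ | $1/\sqrt{NT}$ | $N\sqrt T$ |

## 2 Related Work

### 2.1 Interference in a Single Stage

For observed networks, Viviano (2019) studies policy learning, and Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theories of design. Yu et al. (2022) estimate the total treatment effect without the network. We use a low-order interaction model like that of Cortez-Rodriguez et al. (2023).

The closest setting is that of Zhang and Imai (2023), who learn individualized rules from independent clusters with unknown additive or polynomial spillovers. They assign treatments independently. Their additive weights have variance of order $N$, as do the slate weights of Swaminathan et al. (2017). We reduce this factor to $H^2$, which can be polylogarithmic, and prove that no design does better.

### 2.2 Bandits with Interference

Jia et al. (2024) and Jamshidi et al. (2025) bound regret through a known interference structure. Agarwal et al. (2024), Wang et al. (2026) and Gleich et al. (2026) allow an unknown network, but it is fixed and can be estimated. Viviano and Rudder (2020) avoid the network by perturbing a parametric policy locally, and their regret guarantees rely on concavity conditions. To our knowledge, no earlier work gives matching bounds for general policy classes when the network is neither observed nor learnable.

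### 2.3 Discrepancy and Factorization

Matoušek et al. (2020) proved that hereditary discrepancy and the factorization norm $\gamma_2$ agree up to logarithms. Edmonds et al. (2020) showed that an approximate $\gamma_2$ norm governs noninteractive local privacy. Their pairing of a factorization with a dual hard instance is the closest precedent for our method. Harshaw et al. (2024) use discrepancy for a different design goal, covariate balance.

We also borrow Gaussian sign rounding (Goemans and Williamson, 1995), exponentiated gradient regression (Kivinen and Warmuth, 1997) and policy elimination (Dudík et al., 2011). Our regret lower bound weighs regret against information in the spirit of Foster et al. (2021).

## 3 Problem Formulation

In each round $t\le T$, $N\ge3$ new units arrive. Their contexts $\boldsymbol X_t=(X_{t1},\dots,X_{tN})$ are i.i.d. from a known distribution $P$ on $\mathcal X$. The learner sees $\boldsymbol X_t$, chooses $\boldsymbol A_t\in\{\pm1\}^N$, and observes the rewards $R_{ti}=R_{ti}(\boldsymbol A_t)$, whose average is $\bar R_t$. Contexts and potential rewards are jointly i.i.d. across rounds and independent of the learner's randomization.

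The model of Xu et al. (2024) is

$$R_{ti}=\sum_{j=1}^N W_{t,ij}f(X_{tj},A_{tj})+\eta_{ti},\tag{1}$$

with $W_{t,ii}=1$, $|W_{t,ij}|\le1$, and bounded absolute row and column sums. We let $\boldsymbol W_t$ be unobserved and correlated with the contexts. More generally, interference has *order* $s\le N$ if

$$\mu(\boldsymbol x,\boldsymbol a):=\mathbb E[\bar R_t(\boldsymbol a)\mid \boldsymbol X_t=\boldsymbol x]=\sum_{|S|\le s}\tau_S(\boldsymbol x)\prod_{j\in S}a_j\tag{2}$$

for unknown functions $\tau_S$. Model (1) has order one, which we call *additive*. If each reward is an arbitrary function of at most $s$ actions, the order is $s$.

A *rule* is a map $q:\mathcal X\to[-1,1]$. To deploy $q$ is to draw the actions independently with means $q(X_{tj})$. Its value $V(q)$ is the resulting mean of $\bar R_t$. Fix a finite class $\Pi$ of $\pm1$-valued rules, called policies, that contains both constants. Let $V^*=\max_{q\in\operatorname{conv}\Pi}V(q)$. When $s=1$, some $\pi^*\in\Pi$ attains this maximum.

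The hereditary discrepancy of $\Pi$ on a sample, and its root mean square, are

$$\operatorname{herdisc}(\boldsymbol X)=\max_{J\subseteq[N]}\ \min_{c\in\{\pm1\}^J}\ \max_{\pi\in\Pi}\Big|\sum_{j\in J}c_j\pi(X_j)\Big|,\qquad H=\big(\mathbb E\operatorname{herdisc}(\boldsymbol X)^2\big)^{1/2}.$$

Inner products and norms of functions are taken under $P$. Put $L=\log(|\Pi|NT)$. Constants $c,C$ depend only on $s$. We write $a\lesssim b$ for $a\le CL^Cb$, and $a\approx b$ when both directions hold.

### 3.1 Offline Design

Let $\mathcal U$ be a finite family of functions, $w\ge0$ a weight function, and $\varepsilon>0$. Define $\kappa_\varepsilon(\mathcal U,w)$ as the infimum of all $\kappa$ with the following property. There is a vector-valued map $\phi$ with $\|\phi(x)\|^2\le w(x)$ such that every $u\in\mathcal U$ satisfies

$$u=\alpha_u'\phi+r_u+z_u,\qquad \|\alpha_u\|^2+N\,\mathbb E[r_u^2/w]\le\kappa^2,\qquad\|z_u\|_1\le\varepsilon.\tag{3}$$

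Here $r_u=0$ where $w=0$. We always take $r_u(x)$ between $0$ and $u(x)-\alpha_u'\phi(x)$, since projecting onto this interval increases neither $|r_u|$ nor $|z_u|$. We will measure the first part of (3) by correlated assignments and the second by independent ones. The third is ignored.

By (2), $V(q)=\sum_{k=0}^sB_k(q,\dots,q)$ for the multilinear forms

$$B_k(u_1,\dots,u_k)=\frac1{k!}\,\mathbb E\sum_{j_1,\dots,j_k\text{ distinct}}\tau_{\{j_1,\dots,j_k\}}(\boldsymbol X)\prod_{l=1}^ku_l(X_{j_l}).$$

We now estimate $B_k$ on functions $u=\alpha_u'\phi+r_u$ with $\|\phi\|\le1$. Add a dummy coordinate so that $\|\phi\|\equiv1$.

**Design.** In each round, independently draw $\theta$ uniform on $\{0,1/s,\dots,1\}$, standard Gaussian vectors $G_1,\dots,G_k$, and uniform signs $\xi_{lj}$. Draw the actions independently with means

$$\frac\theta s\sum_{l\le k}Z_{lj},\qquad Z_{lj}=\tfrac12\{\operatorname{sign}(G_l'\phi(X_j))+\xi_{lj}\}.$$

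Given $(\theta,G)$, round $t$ deploys the rule $q_t=\frac{\theta}{2s}\sum_l\operatorname{sign}(G_l'\phi)$.

**Weights.** By Vandermonde interpolation, there is a function $\chi_k$ with $\mathbb E[\chi_k(\theta)\theta^i]=\mathbf 1\{i=k\}$ for $0\le i\le s$. Set

$$\Omega_t=\frac{s^k}{k!}\chi_k(\theta)\prod_{l\le k}c_l,\qquad c_l=\frac{2G_l'\alpha_{u_l}}{\mathbb E|\mathcal N(0,1)|}+2\sum_j\xi_{lj}r_{u_l}(X_j).$$

**Forecasts.** Let $m_0$ be the law of independent $(b,i,x_1,\dots,x_s)$, where $b$ is a uniform sign, $i$ is uniform on $\{0,\dots,s\}$, and $x_l\sim P$. With $\Phi_q=b\,q(x_1)\cdots q(x_i)$, define

$$\widetilde V_t(q)=2\int\Phi_q\,dm_{t-1},\qquad dm_t\propto\exp\big\{\tfrac12(\bar R_t-\widetilde V_t(q_t))\Phi_{q_t}\big\}\,dm_{t-1}.$$

**Estimator.** The doubly robust score is

$$Y_t=\Omega_t\{\bar R_t-\widetilde V_t(q_t)\}+\mathbb E[\Omega_t\widetilde V_t(q_t)\mid\text{past}].$$

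The learner can compute the last term. Split $n$ rounds into $n_0=\lceil8(s+3)L\rceil$ blocks of length $\lfloor n/n_0\rfloor$, and restart the forecasts in each block. Let $\widehat B_k(u_1,\dots,u_k)$ be the median of the block averages of $Y_t$.

### 3.2 Online Algorithm

Let $s=1$. To keep regret small, the learner should depart from a reference policy only about as often as good policies do. For $\pi_0\in\Pi'\subseteq\Pi$, write $I_\pi=\mathbf 1\{\pi\ne\pi_0\}$. Call $w$ *admissible* if

$$w=\sum_{\pi\in\Pi'}p_\pi I_\pi+w_0$$

for a probability vector $p$ and a function $w_0\ge0$ with $\mathbb Ew_0\le\varepsilon$. The *local discrepancy* is

$$D(\varepsilon)=\max_{\pi_0\in\Pi'\subseteq\Pi}\ \inf_{w\text{ admissible}}\kappa_\varepsilon(\{I_\pi:\pi\in\Pi'\},w).$$

It is nonincreasing in $\varepsilon$, and $D(1)=0$.

**Algorithm 1.** The input is $\varepsilon\in[1/(NT),1]$ and $\kappa=D(\varepsilon)+1$. Start with $\Pi'=\Pi$, and run the following phase for $n=2,4,8,\dots$

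1. Choose $\pi_0\in\Pi'$, an admissible $w$, and a decomposition (3) of $\{I_\pi\}$. Replace $w$ by $w+\varepsilon$. Let $S_l=\{2^{-l-1}<w/4\le2^{-l}\}$ for $0\le l\le\log_2(4/\varepsilon)$.
2. For each $l$, run the design with $k=1$ on the units in $S_l$, while all other units follow $\pi_0$. Use the features $2^{l/2-1}\pi_0\mathbf 1_{S_l}\phi$ and $n_l=\lceil2^{-l-1}n+\sigma^{-2}\rceil+\lceil 32L\rceil$ rounds, with $\sigma$ as in Assumption 2 below. Follow each round that deploys $q$ on $S_l$ by one extra round that deploys $-q$ there.
3. For $n$ rounds, let each unit in $S_l$ depart from $\pi_0$ independently with probability $w/4-2^{-l-1}$. Units in no $S_l$ follow $\pi_0$.
4. Estimate $V(\pi)-V(\pi_0)$ by $-2\sum_l\widehat B_1(\pi_0\mathbf 1_{S_l}(I_\pi-z_\pi))$. Remove every policy whose estimate is more than $2\Delta_n$ below the largest, where $\Delta_n=3\varepsilon+CL^C\sigma\kappa/\sqrt n$ for a large enough $C$.

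If the next phase does not fit within the horizon, deploy any policy in $\Pi'$ until the end.

## 4 Theory

We use two assumptions. Their constants can be normalized by rescaling the rewards.

**Assumption 1 (Boundedness).** For all $q$, $\boldsymbol x$ and $j$, we have $|V(q)|\le1$ and $\sum_{S\ni j}|\tau_S(\boldsymbol x)|\le1/N$.

**Assumption 2 (Concentration).** There is a known $\sigma\in[N^{-1/2},1]$ such that, when any fixed rule $q$ is deployed, $\mathbb Ee^{y(\bar R_t-V(q))}\le e^{y^2\sigma^2/2}$ for all real $y$.

Assumption 1 generalizes the column-sum condition in (1). Assumption 2 holds with $\sigma$ of order one for any bounded rewards. By McDiarmid's inequality, it holds with $\sigma$ of order $N^{-1/2}$ when units have independent attributes and each unit has a bounded effect on the total reward. Let $\mathcal M_s(\sigma)$ be the class of environments that satisfy (2) and both assumptions.

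### 4.1 Tail Bound of the Estimator

**Theorem 4.1.** Let $\mathcal U$ consist of at most $|\Pi|$ functions $u=\alpha_u'\phi+r_u$ with

$$\|\phi\|\le1,\qquad\|\alpha_u\|^2+N\mathbb Er_u^2\le\kappa^2,\qquad\|r_u\|_\infty\le1+\kappa.$$

Let $0\le k\le s$ and $\lceil8(s+3)L\rceil\le n\le T$. Suppose that $\kappa\ge1$, or that $k=1$ and $\kappa\ge1/(NT)$. Then in every environment of $\mathcal M_s(\sigma)$, with probability at least $1-(NT)^{-3}$,

$$\max_{\mathcal U^k}|\widehat B_k-B_k|\lesssim\kappa^k\Big(\frac\sigma{\sqrt n}+\frac1n\Big).$$

**Remark.** A correlated design makes $V(q_t)$ fluctuate by a constant amount. The forecasts remove this fluctuation, so the leading term is proportional to $\sigma$.

### 4.2 Statistical Inference on $V^*$

**Theorem 4.2.** The following hold for every $\Pi$ and $P$.

1. There are a nonadaptive design and an estimator such that, in every environment of $\mathcal M_s(\sigma)$, with probability at least $1-1/(NT)$,
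$$\sup_{q\in\operatorname{conv}\Pi}|\widehat V(q)-V(q)|\lesssim H^s\Big(\frac\sigma{\sqrt T}+\frac1T\Big).$$
2. Let $T\ge\sigma^2N^{2s}$. There is $\delta\gtrsim\sigma H^s/\sqrt T$ such that every adaptive algorithm returning a number $\widehat V$ and a rule $\widehat q$ satisfies
$$\sup_{\mathcal M_s(\sigma)}\mathbb P(|\widehat V-V^*|\ge\delta)\ge\tfrac14,\qquad\sup_{\mathcal M_s(\sigma)}\mathbb P(V^*-V(\widehat q)\ge\delta)\ge\tfrac14.$$

**Remark.** The condition in part 2 implies $1/T\le\sigma/\sqrt T$. Thus $\sigma H^s/\sqrt T$ is the minimax rate for evaluating all policies, for estimating $V^*$, and for choosing a policy. Part 1 also gives finite-sample confidence bands of this width. In model (1) with $\boldsymbol W_t$ observed, the error is $\lesssim\sigma/\sqrt T$ for every class (Appendix C). The price of hiding the network is therefore $H$.

### 4.3 Regret Bound

For $s=1$, define

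$$R_T=N\sum_{t=1}^T\{\mu(\boldsymbol X_t,\pi^*(\boldsymbol X_t))-\mu(\boldsymbol X_t,\boldsymbol A_t)\},\qquad\rho_T=\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{\sigma D(\varepsilon)}{\sqrt T}\Big\}.$$

**Theorem 4.3.** The following hold for every $\Pi$, $P$, $N$ and $T$.

1. With a suitable $\varepsilon$, Algorithm 1 has $R_T\lesssim NT\rho_T+N/\sigma^2$ throughout $\mathcal M_1(\sigma)$, in expectation and with probability at least $1-1/(NT)$.
2. For every algorithm, there is an environment in $\mathcal M_1(\sigma)$ in which $R_T\gtrsim NT\rho_T$ with probability at least $1/4$.

**Remark.** Since $\rho_T\ge\sigma/(3\sqrt T)$, the bounds match whenever $T\ge\sigma^{-6}$. For $\sigma=1$ they match for all $N$ and $T$. A learner can outperform $\Pi$, so $R_T$ may be negative, and we state the lower bound in probability. It also bounds $\mathbb E\max(R_T,0)$.

For $s=1$, the lower bounds of both theorems hold inside model (1), even with $f$ known. For $\sigma^2=1/N$, they also hold on sparse networks in which each reward depends on at most $s$ actions (Appendix B.4).

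### 4.4 Linear Rules and Decision Trees

A class of fixed VC dimension has an $L^1(P)$ net of radius $1/(NT)$ and size $(NT)^{O(1)}$ (Haussler, 1995). Assumption 1 gives $|V(q)-V(q')|\le\|q-q'\|_1$, so we represent such a class by a net that contains both constants.

**Corollary 4.4.** Let $P$ have a density on $[0,1]^d$ that is bounded above and away from zero. Constants may depend on $d$, the density bounds and the tree depth.

1. For linear rules $\operatorname{sign}(\beta'x+\beta_0)$,
$$H\approx N^{\frac12-\frac1{2d}},\qquad\rho_T\approx\min\Big\{(\sigma^2/T)^{\frac1{d+1}},\ \sigma N^{\frac12-\frac1{2d}}/\sqrt T\Big\}.$$
2. For axis-aligned decision trees of fixed depth at least two,
$$H\approx1,\qquad\rho_T\approx\min\Big\{(\sigma^2/T)^{1/3},\ \sigma\sqrt{N/T}\Big\}.$$

**Remark.** For trees, network data are nearly worthless for inference. Yet trees incur more long-horizon regret than linear rules, so $H$ alone does not determine regret.

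## 5 Extension to $K>2$ Arms

Suppose $\mu$ is additive across units and there are $K$ arms. Let $\pi^a$ assign arm $a$ wherever $\pi$ does, and arm 1 elsewhere. Then

$$V(\pi)=V(\pi^1)+\sum_{a\ge2}\{V(\pi^a)-V(\pi^1)\}.$$

Each summand is a two-arm problem. Let $H_a$ be the discrepancy of its policy class, with the constants added. For fixed $K$, dividing the rounds among these problems gives error $\lesssim(\sigma/\sqrt T+1/T)\max_aH_a$. We do not pursue the optimal dependence on $K$.

## 6 Summary

When the network can be neither observed nor learned, the discrepancy of the policy class determines the difficulty of inference. Under additive interference, its local version determines the regret. Several questions remain open: inference at horizons below $\sigma^2N^{2s}$, the necessity of the $N/\sigma^2$ term, and the regret for $s\ge2$. Our logarithmic factors include powers of $\log|\Pi|$. Our procedures also use $P$ and enumerate $\Pi$, and efficient implementations would be valuable.

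# Appendix

## A Proof of Theorem 4.1: the Tail Bound

Fix $u_1,\dots,u_k$ and one block, of length $n'$. Write $\zeta_t=\bar R_t-V(q_t)$ and $y_t=V(q_t)-\widetilde V_t(q_t)$.

**Step 1: The scores are unbiased.** Given $\boldsymbol X$, the pairs $(c_l,Z_{l\cdot})$ are independent over $l$, with $\mathbb Ec_l=0$ and $\mathbb E[c_lZ_{lj}]=u_l(X_j)$. For $|S|\le s$,

$$\mathbb E\Big[\Omega_t\prod_{j\in S}A_j\,\Big|\,\boldsymbol X\Big]=\frac{s^k}{k!}\,\mathbb E\big[\chi_k(\theta)(\theta/s)^{|S|}\big]\ \mathbb E\Big[\prod_lc_l\prod_{j\in S}\sum_lZ_{lj}\,\Big|\,\boldsymbol X\Big].$$

This vanishes unless $|S|=k$. In that case, expand the last product over maps $S\to[k]$. A map that misses some $l$ contributes zero, so only bijections remain. By (2), $\mathbb E[Y_t\mid\text{past}]=\mathbb E[\Omega_t\bar R_t]=B_k$.

**Step 2: Bound the forecast error.** We have $V(q)=\sum_{i\le s}\int g_i\,q^{\otimes i}dP^i$, where

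$$g_i(x_1,\dots,x_i)=\sum_{j_1<\dots<j_i}\mathbb E[\tau_{\{j_1,\dots,j_i\}}\mid X_{j_1}=x_1,\dots,X_{j_i}=x_i].$$

Assumption 1 gives $\sum_i\|g_i\|_1\le2$ and $\|g_i\|_\infty\le N^s$. Let $m^*$ put mass $\frac12(bg_i)_+dP^s$ on $(b,i,x)$, and spread the remaining mass according to $m_0$. Then $V(q)=2\int\Phi_qdm^*$ and $\mathrm{KL}(m^*\|m_0)\le CL$.

With $\beta=(y_t+\zeta_t)/2$, Hoeffding's lemma gives

$$\mathrm{KL}(m^*\|m_{t-1})-\mathrm{KL}(m^*\|m_t)\ge\frac{\beta y_t}2-\frac{\beta^2}2=\frac{y_t^2-\zeta_t^2}8.$$

Hence $\sum_ty_t^2\le CL+\sum_t\zeta_t^2$ on every sample path.

**Step 3: Bound the variance.** Let $M_t=\mathbb E[\Omega_t^2\mid\theta_t,G_t]$. The sum $\sum_jr_u(X_j)^2$ has mean at most $\kappa^2$. If $\kappa\ge1$, its independent terms are at most $4\kappa^2$, so its $k$th moment is at most $C\kappa^{2k}$. In both cases of the theorem, Hölder's inequality gives

$$M_t\le C\prod_l\{(G_{tl}'\alpha_{u_l})^2+\kappa^2\},\qquad\text{so}\qquad\mathbb E\max_tM_t\lesssim\kappa^{2k}.$$

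The error $y_t$ depends only on the past and $(\theta_t,G_t)$. Given all the $(\theta,G)$, each $\zeta_t$ has second moment at most $\sigma^2$. By Step 2,

$$\sum_t\mathbb E[\Omega_t^2y_t^2]\le\mathbb E\Big[\max_tM_t\Big(CL+\sum_t\zeta_t^2\Big)\Big]\lesssim\kappa^{2k}(1+n'\sigma^2).$$

Next, split according to whether $\zeta_t^2\le C'L\sigma^2$. Cauchy–Schwarz and Assumption 2 give

$$\mathbb E[\Omega_t^2\zeta_t^2]\le C'L\sigma^2\,\mathbb E\Omega_t^2+C\sigma^2e^{-C'L/8}(\mathbb E\Omega_t^4)^{1/2}.$$

We have $\mathbb E\Omega_t^4\le C\{N(1+\kappa)\}^{4k}$ and $1+\kappa\le2NT\kappa$. For a large constant $C'$, the right side is therefore $\lesssim\sigma^2\kappa^{2k}$.

**Step 4: Combine the blocks.** The $Y_t-B_k$ are martingale differences with variance at most $\mathbb E[\Omega_t^2(y_t+\zeta_t)^2]$. A block average thus has mean squared error $\lesssim\kappa^{2k}(\sigma^2/n'+1/n'^2)$. By Chebyshev's inequality, it meets the claimed bound with probability at least $3/4$. Blocks are independent, so the median fails with probability at most $e^{-(s+3)L}$. A union bound over at most $|\Pi|^s$ tuples finishes the proof. ∎

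## B Auxiliary Results

Call the atoms of positive probability in the partition generated by $\Pi$ *cells*. Define

$$Q(v)=\|\mathbb E[v\phi]\|^2+\mathbb E[wv^2]/N.$$

By Cauchy–Schwarz, any decomposition (3) satisfies

$$\langle u,v\rangle\le\kappa\,Q(v)^{1/2}+\varepsilon\|v\|_\infty.\tag{4}$$

Take $u=v=1$, and note that $Q(1)\le2$ when $\mathbb Ew\le3/2$. This gives

$$\kappa_\varepsilon(\Pi,1)\ge\tfrac13,\qquad D(\varepsilon)\ge\tfrac13\qquad(\varepsilon\le\tfrac12).\tag{5}$$

### B.1 A dual certificate

**Lemma B.1.** Let $\mathcal U$ be a finite family and $\mathcal W$ a compact convex set of nonnegative weights, all constant on cells. Suppose $\kappa_\varepsilon(\mathcal U,w)^2>\Gamma>0$ for every $w\in\mathcal W$, and put $\iota=2\varepsilon^2/\Gamma$. Then there are a function $\lambda>0$ and a finitely supported law $\nu$ on pairs $(u,v)$, with $u\in\mathcal U$, $\|v\|_\infty\le1$ and $\langle u,v\rangle\ge\varepsilon$, such that

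$$\mathbb E_\nu\langle v,h\rangle^2\le\langle\lambda,h^2\rangle\ \ \forall h,\qquad\mathbb E_\nu v(x)^2\le N\lambda(x)\ \ \forall x,\qquad\langle\lambda,w\rangle\le\iota\ \ \forall w\in\mathcal W.\tag{6}$$

*Proof.* Work in the finite-dimensional space of functions on cells. Fix $w\in\mathcal W$ and a positive semidefinite matrix $\Sigma$ with $\Sigma_{xx}\le w(x)$. Write $\Sigma_{xy}=\phi(x)'\phi(y)$.

The functions that satisfy (3) with $\kappa^2=\Gamma$ form a compact convex set. Its support function is the right side of (4). Some $u\in\mathcal U$ lies outside this set, so some $v$ violates (4). Scale $v$ so that $\langle u,v\rangle=\varepsilon$. Then $\|v\|_\infty\le1$ and $Q(v)\le\iota/2$.

The quantity $\mathbb E_\nu Q(v)$ is bilinear in $(w,\Sigma)$ and $\mathbb E_\nu vv'$, and both range over compact convex sets. By the minimax theorem, a single $\nu$ has $\mathbb E_\nu Q(v)\le\iota/2$ for all $(w,\Sigma)$.

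Let $\mathcal L$ be the convex set of functions $\lambda_0$ that satisfy the first inequality in (6). Large constants are strictly feasible, so semidefinite duality gives

$$\max_\Sigma\mathbb E_\nu\|\mathbb E[v\phi]\|^2=\inf_{\lambda_0\in\mathcal L}\langle\lambda_0,w\rangle.$$

Hence $\max_w\inf_{\lambda_0}\langle\lambda_0+\mathbb E_\nu v^2/N,w\rangle\le\iota/2$. Sion's theorem lets us exchange the maximum and the infimum. Take a nearly optimal $\lambda_0$, and let $\lambda$ be $\lambda_0+\mathbb E_\nu v^2/N$ plus a small positive constant. ∎

### B.2 Passing to a sample

The next lemma handles learners who choose their actions jointly after seeing the contexts.

**Lemma B.2.** Suppose (6) holds, and let $X_1,\dots,X_m$ be i.i.d. from $P$, with $m\le N$. There is $\Lambda=\Lambda(X_1,\dots,X_m)\ge0$ such that, for all $b\in\mathbb R^m$,

$$\mathbb E_\nu\Big(\frac1N\sum_jv(X_j)b_j\Big)^2\le\frac\Lambda N\sum_j\lambda(X_j)b_j^2.\tag{7}$$

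Moreover, $\mathbb E(\Lambda-\ell)_+\le6Ne^{-\ell}$ for all $\ell$, and $\mathbb E[\Lambda\lambda(X_j)]\le(1+\log6N)\mathbb E\lambda$.

*Proof.* Let $\psi(x)$ be the vector with entries $\sqrt{\nu(u,v)}\,v(x)/\sqrt{N\lambda(x)}$. By (6), $\|\psi\|\le1$ and $N\mathbb E\psi\psi'\preceq I$. Put $U_j=\psi(X_j)\psi(X_j)'$ and $\Lambda=\|\sum_jU_j\|$. The left side of (7) equals $N^{-1}\|\sum_j\psi(X_j)\sqrt{\lambda(X_j)}\,b_j\|^2$, which proves (7).

For independent matrices $0\preceq U_j\preceq I$, Tropp (2012, Lemmas 3.4 and 5.8) shows that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jU_j\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_j\mathbb EU_j\Big).$$

Here $\sum_j\mathbb EU_j$ has norm at most one and trace at most $N$. Subtract $\operatorname{tr}I$ from both sides and use $e^{(e-1)x}-1\le5x$ on $[0,1]$. This gives $\mathbb Ee^\Lambda\le6N$, and the tail bound follows.

Finally, deleting $U_j$ lowers $\Lambda$ by at most one. What remains is independent of $X_j$ and has mean at most $\log6N$. ∎

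### B.3 The link to discrepancy

Let $\gamma_2$ be the least value of $\max_\pi\|a_\pi\|$ over factorizations $\pi(X_j)=a_\pi'b_j$ with $\|b_j\|\le1$. Then $1\le\gamma_2\le\sqrt N$. Matoušek et al. (2020) prove that

$$\frac{\gamma_2}{C\log(2|\Pi|)}\le\operatorname{herdisc}(\boldsymbol X)\le C\gamma_2\sqrt{\log(2|\Pi|)}.$$

Hence $\bar\gamma:=(\mathbb E\gamma_2^2)^{1/2}\approx H$.

**Lemma B.3.** For $0<\varepsilon\le1/2$, we have $\kappa_\varepsilon(\Pi,1)\lesssim\bar\gamma$ and $\bar\gamma\le C\{\sqrt L\,\kappa_\varepsilon(\Pi,1)+N\varepsilon\}$.

*Proof.* Let $0<\Gamma<\kappa_\varepsilon(\Pi,1)^2$, and apply Lemma B.1 with $\mathcal W=\{1\}$. Apply (7) to each coordinate of the vectors $b_j$ in an optimal factorization:

$$\varepsilon\le\mathbb E\,\mathbb E_\nu\frac1N\sum_j\pi(X_j)v(X_j)\le\mathbb E\Big[\gamma_2\Big(\frac\Lambda N\sum_j\lambda(X_j)\Big)^{1/2}\Big]\le\big(\iota\,\mathbb E[\gamma_2^2\Lambda]\big)^{1/2}.$$

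So $\Gamma\le2\mathbb E[\gamma_2^2\Lambda]\le2\bar\gamma^2\log(6N^2)+2$, which proves the first claim.

For the second claim, take a decomposition (3) and put $y_\pi=r_\pi+z_\pi$. By (5), $|y_\pi|\le1+\kappa\le4\kappa$. Since $y^2\le r^2+2|y||z|$, we have $N\mathbb Ey_\pi^2\le\kappa^2+8\kappa N\varepsilon$.

The rows $(\alpha_\pi,y_\pi(X_1),\dots,y_\pi(X_N))$ and the columns $(\phi(X_j),\boldsymbol e_j)$ factor the sample matrix. Thus $\gamma_2^2\le2\kappa^2+2\max_\pi\sum_jy_\pi(X_j)^2$. The exponential moment bound for independent variables in $[0,16\kappa^2]$ gives

$$\mathbb E\max_\pi\sum_jy_\pi(X_j)^2\le2\max_\pi N\mathbb Ey_\pi^2+16\kappa^2\log|\Pi|.$$

Therefore $\bar\gamma^2\le C(L\kappa^2+\kappa N\varepsilon)$. ∎

### B.4 Hard environments

Given a function $F(\boldsymbol x,\boldsymbol a)$, consider the environment

$$R_{ti}=F(\boldsymbol X_t,\boldsymbol A_t)+\eta_{t0}+\eta_{ti}.$$

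The noises are independent centered Gaussians. The common shock $\eta_{t0}$ has variance $(\sigma^2-1/N)/4$, and each $\eta_{ti}$ has variance $1/4$. The average noise then has variance $\sigma^2/4$. Given contexts and actions, the divergence between the full reward vectors under $F$ and $F'$ is

$$\mathrm{KL}=2(F-F')^2/\sigma^2.\tag{8}$$

Every $F$ used below satisfies (2) and Assumption 1, has $|F|\le3/4$, and changes by at most $3/(2N)$ when one pair $(x_j,a_j)$ changes. McDiarmid's bound gives the variance proxy $9/(16N)+\sigma^2/4\le\sigma^2$. So the environment belongs to $\mathcal M_s(\sigma)$.

**A two-point bound.** Take $F=\pm\beta N^{-1}\sum_ja_j$ with $\beta=\sigma/(20\sqrt T)$. By (8) and Pinsker's inequality, the two laws of the history are within $0.1$ in total variation. For any history, the two selection losses sum to $2\beta$, and the two regrets sum to $2\beta NT$. Hence the loss is at least $\beta$ with probability at least $0.45$ in one of the environments. The same holds for regret at least $\beta NT$.

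Two other realizations of $F$ change only the constants in our proofs.

*Model (1).* For $s=1$, each $F$ has the form $N^{-1}\sum_jg(x_j)f(x_j,a_j)$, with $f$ known and $|g|\le3/4$. Put $W_{ii}=1$ and $W_{ij}=(g(X_j)-1)/(N-1)$ for $i\ne j$, and keep the same noise. The average reward is unchanged. The divergence (8) gains at most

$$\frac2{(N-1)^2}\sum_j(g-g')(X_j)^2f(X_j,A_j)^2.$$

In the two-point bound this is $O(\beta^2)$. In the other comparisons, $g-g'$ is a multiple of $v$. By (6) and $\sigma\le1$, the extra term is then absorbed by replacing $\Lambda$ with $\Lambda+3$.

*Sparse networks.* Let $\sigma^2=1/N$. Each $F$ is an average over $\boldsymbol j\in[N]^s$ of terms $F_{\boldsymbol j}\in[-1,1]$ that involve only the units in $\boldsymbol j$. Let every unit draw its own uniform $\boldsymbol j$ and receive a reward $\pm1/2$ with mean $F_{\boldsymbol j}/2$. Given contexts and actions, the rewards are i.i.d. with mean $F/2$. Both assumptions hold, and the divergence is at most $CN(F-F')^2$.

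## C Proof of Theorem 4.2: Inference on $V^*$

**Step 1: The upper bound.** If $T<(s+1)\lceil8(s+3)L\rceil$, take $\widehat V=0$. Otherwise let $\varepsilon=1/(2T)$ and $\kappa=\kappa_\varepsilon(\Pi,1)+1$. Lemma B.3 gives $\kappa\lesssim H$.

Put $u_\pi=\pi-z_\pi$, so that $\|u_\pi\|_\infty\le\kappa$. Replace the arguments of $B_k$ one at a time and use Assumption 1 to get

$$|B_k(\pi_1,\dots,\pi_k)-B_k(u_{\pi_1},\dots,u_{\pi_k})|\le\varepsilon\kappa^{k-1}.$$

Spend $\lfloor T/(s+1)\rfloor$ rounds on each $k$. For $q=\sum_\pi p_\pi\pi$, set

$$\widehat V(q)=\sum_k\sum_{\pi_1,\dots,\pi_k}p_{\pi_1}\cdots p_{\pi_k}\widehat B_k(u_{\pi_1},\dots,u_{\pi_k}).$$

Theorem 4.1 and multilinearity prove part 1.

**Step 2: Construct the alternatives.** Take $\varepsilon=c\bar\gamma/N$ with $c$ small, and let $\Gamma=\kappa_\varepsilon(\Pi,1)^2/2$. Lemma B.3 gives $\Gamma\gtrsim H^2$. Apply Lemma B.1 with $\mathcal W=\{1\}$, and draw $(\pi_1,v_1),\dots,(\pi_s,v_s)$ independently from $\nu$.

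Fix disjoint groups $J_1,\dots,J_s$ of $m=\lfloor N/s\rfloor$ units, and put $\ell=1+\log6N$. The null environment is $F=0$. The alternative is

$$F_v=\pm\beta\prod_{k=1}^s\Big(\frac1N\sum_{j\in J_k}v_k(x_j)a_j\Big),\qquad\beta=\min\Big\{\frac12,\ \frac\sigma{10\sqrt{T(\ell\iota)^s}}\Big\}.$$

Its value is $V_v(q)=\pm\beta(m/N)^s\prod_k\langle v_k,q\rangle$.

On the simplex of mixtures of $\pi_1,\dots,\pi_s$, each linear factor has supremum norm at least $\varepsilon$. A product of nonzero linear forms cannot vanish on the whole simplex. By compactness, its norm is at least a constant times the product of the norms. So the sign can be chosen, depending on the draw, to make $V_v^*\ge2\delta:=c'\beta\varepsilon^s$. The condition $T\ge\sigma^2N^{2s}$ gives

$$\delta\gtrsim\min\{(H/N)^s,\ \sigma\Gamma^{s/2}/\sqrt T\}\gtrsim\sigma H^s/\sqrt T.$$

**Step 3: Bound the information.** Apply Lemma B.2 to each group. The resulting bound does not depend on the actions, and the groups are independent. Hence

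$$\mathbb E_0\mathbb E_\nu F_v(\boldsymbol X_t,\boldsymbol A_t)^2\le\beta^2(\ell\iota)^s.$$

By (8) and the chain rule, $\mathbb E_\nu\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le1/50$. The average total variation distance is therefore at most $0.1$.

**Step 4: Conclude.** We have $\mathbb P_0(\widehat V\ge\delta)+\mathbb E_\nu\mathbb P_v(\widehat V<\delta)\ge0.9$. This proves the bound for estimation.

Under the null, $\widehat q$ is independent of $v$, so (6) gives $\mathbb E_0\mathbb E_\nu V_v(\widehat q)^2\le\beta^2\iota^s$. By Markov's inequality, $V_v(\widehat q)>\delta$ has probability at most $C\Gamma^{-s}$. If this is at most $0.1$, Step 3 shows that the loss is at least $\delta$ with average probability at least $0.8$ under the alternatives. Otherwise $H\lesssim1$, and the two-point bound suffices. ∎

**The observed-network benchmark.** Consider (1) with bounded $f$, bounded noise variance and $\boldsymbol W_t$ observed. Assign actions by fair coins, and let $\omega_j=\sum_iW_{ij}$. Writing $f=f_0+af_1$, we have

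$$A_jR_j=f_1(X_j)+A_j\Big(\eta_j+\sum_iW_{ji}f_0(X_i)\Big)+\sum_{i\ne j}W_{ji}f_1(X_i)A_iA_j.$$

Substitute this into the statistic $N^{-1}\sum_j\omega_j\pi(X_j)A_jR_j$. The first term contributes $\{\bar R(\pi)-\bar R(-\pi)\}/2$, which has mean $B_1(\pi)$ and variance at most $\sigma^2$. The other terms combine centered orthonormal monomials in $\boldsymbol A$ and have variance $O(1/N)$. Also, $\bar R$ estimates $B_0$ with variance at most $\sigma^2$. Medians of block means give uniform error $\lesssim\sigma/\sqrt T$.

## D Proof of Theorem 4.3: the Regret Bound

### D.1 Upper bound

By (5), $\rho_T\ge\sigma/(3\sqrt T)$. So we can choose $\varepsilon\in[1/(NT),1]$ with $\varepsilon+\sigma\kappa/\sqrt T\le C\rho_T$.

Write $V(q)=B_0+\langle g,q\rangle$, where $|g|\le1$. A rule that departs from $\pi_0$ with probability $b(x)$ has value

$$V(\pi_0)-2\langle g\pi_0,b\rangle.\tag{9}$$

**Step 1: Accuracy of a phase.** Making the units outside $S_l$ follow $\pi_0$ defines another environment in $\mathcal M_1(\sigma)$, with linear part $g\mathbf 1_{S_l}$. On $S_l$ we have $w\le2^{2-l}$. So the functions $\pi_0\mathbf 1_{S_l}(I_\pi-z_\pi)$ satisfy the hypotheses of Theorem 4.1 with $\kappa_l=2^{1-l/2}\kappa\ge\sqrt\varepsilon$.

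Since $n_l\ge\max(\sigma^{-2},2^{-l-1}n)$, the error at level $l$ is $\lesssim\sigma\kappa_l/\sqrt{n_l}\le C\sigma\kappa/\sqrt n$. There are $O(L)$ levels.

Outside the sets $S_l$ we have $w>4$, and hence $w_0>2$. That region has probability at most $\varepsilon/2$. Ignoring it and $z_\pi$ causes a bias of at most $3\varepsilon$.

Thus, except with probability $T(NT)^{-3}$, every estimate in every phase is within $\Delta_n$ of its target. On this event, $\pi^*$ is never removed, and the survivors of phase $n$ are $4\Delta_n$-optimal.

**Step 2: Cost of a phase.** A round and its mirror round have total departure probability one on $S_l$. Over a phase, the departure probabilities $b_t$ therefore sum to $n_l+n(w/4-2^{-l-1})$ on $S_l$. It follows that

$$\Big\|\sum_tb_t-\frac n4\sum_\pi p_\pi I_\pi\Big\|_1\le n\varepsilon+C(\sigma^{-2}+L).$$

By (9), the phase has the same total value, up to twice this amount, as $n/4$ rounds of $\sum_\pi p_\pi\pi$ with $\pi_0$ in the remaining rounds.

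The phase has length $\lesssim n+\sigma^{-2}$. All active policies are $2$-optimal, and they are $4\Delta_{n/2}$-optimal after the first phase. Hence the phase contributes $\lesssim n\Delta_n+\sigma^{-2}$ to $\sum_t\{V^*-V(q_t)\}$. The same bound covers the rounds left over when a phase does not fit.

**Step 3: Sum over phases.** Summing over dyadic $n\le2T$ gives

$$\sum_t\{V^*-V(q_t)\}\lesssim\varepsilon T+\sigma\kappa\sqrt T+\sigma^{-2}.$$

By Jensen's inequality and Assumption 2, both $\mu(\boldsymbol X_t,\boldsymbol A_t)-V(q_t)$ and $\mu(\boldsymbol X_t,\pi^*(\boldsymbol X_t))-V^*$ are $\sigma$-sub-Gaussian martingale differences. Their sums are $O(\sigma\sqrt{TL})$, except with probability $1/(2NT)$. This proves the high-probability bound. The bound in expectation follows because $|R_T|\le2NT$. ∎

### D.2 Lower bound

Let $\varepsilon=\rho_T/(10\sqrt L)$. If $\varepsilon<40\sigma/\sqrt T$, the two-point bound suffices. Otherwise put

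$$\ell=\log(30N/\varepsilon)\le2L,\qquad\Gamma=25\ell\varepsilon^2T/\sigma^2.$$

Since $\sigma D(\varepsilon)/\sqrt T\ge\rho_T-\varepsilon$, we have $D(\varepsilon)^2>\Gamma$.

**Step 1: Construct the environments.** Take $\pi_0,\Pi'$ attaining $D(\varepsilon)$. Apply Lemma B.1 to the admissible weights that are constant on cells. The weight $I_\pi$ gives $\langle\lambda,I_\pi\rangle\le\iota$. Concentrating $w_0$ on one cell gives $\varepsilon\|\lambda\|_\infty\le\iota$. So the cost function $h=\Gamma\lambda/(4\varepsilon)$ satisfies

$$0<h\le\tfrac12,\qquad\langle h,I_\pi\rangle\le\varepsilon/2\quad(\pi\in\Pi').$$

With $b_j=\mathbf 1\{a_j\ne\pi_0(x_j)\}$, define

$$F_0=-\frac1{2N}\sum_jh(x_j)b_j,\qquad F_v=F_0+\frac1{2N}\sum_jv(x_j)b_j.$$

Under $F_0$, the policy $\pi_0$ is optimal and $R_T=\frac12\sum_{t,j}h(X_{tj})b_{tj}$. Under $F_v$, we have $V^*\ge\varepsilon/4$.

**Step 2: Stop the learner.** Modify the algorithm so that it switches permanently to $\pi_0$ just before $\sum_{t,j}h(X_{tj})b_{tj}$ would exceed $\varepsilon NT/10$. Let $\mathcal E$ be the event that no switch occurs. On $\mathcal E$ the two algorithms coincide.

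If $\mathbb P_0(\mathcal E)\le3/4$, the original algorithm has regret above $\varepsilon NT/20$ under $F_0$ with probability at least $1/4$, and we are done. Assume from now on that $\mathbb P_0(\mathcal E)>3/4$.

**Step 3: Bound the information.** For the modified algorithm, put $\delta_t=N^{-1}\sum_jv(X_{tj})b_{tj}$. Apply Lemma B.2, together with $\Lambda\le\ell+(\Lambda-\ell)_+$:

$$\sum_t\mathbb E_0\mathbb E_\nu\delta_t^2\le\frac{4\varepsilon}\Gamma\Big(\frac{\ell\varepsilon T}{10}+3NTe^{-\ell}\Big)\le\frac{\ell\varepsilon^2T}\Gamma=\frac{\sigma^2}{25}.$$

By (8), the laws of the history, including the learner's randomness, have average total variation distance at most $0.1$.

By Cauchy–Schwarz, $\mathbb E_0\mathbb E_\nu|\sum_t\delta_t|\le\sigma\sqrt T/5\le\varepsilon T/200$. So $\sum_t\delta_t>\varepsilon T/8$ has null probability at most $0.04$.

**Step 4: Conclude.** For some $v$, the event $\mathcal E\cap\{\sum_t\delta_t\le\varepsilon T/8\}$ has $\mathbb P_v$-probability at least $0.61$. On this event, the original algorithm has $N\sum_tF_v(\boldsymbol X_t,\boldsymbol A_t)\le\varepsilon NT/16$.

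The corresponding total for $\pi^*$ has mean at least $\varepsilon NT/4$ and variance at most $NT$. It falls below $\varepsilon NT/8$ with probability at most $64/(NT\varepsilon^2)\le0.04$. Hence $R_T\ge\varepsilon NT/16$ with probability above $1/2$. ∎

## E Proof of Corollary 4.4: Linear Rules and Trees

Let $1/(NT)\le\varepsilon\le1/2$. We show that $D(\varepsilon)^2\approx\min(N,1/\varepsilon)$ for trees. For linear rules we show that $D(\varepsilon)^2\approx M^{d-1}$, where $M=\min(N^{1/d},1/\varepsilon)$. Minimizing over $\varepsilon$ then gives $\rho_T$.

We use an averaging argument of Dudík et al. (2011). Suppose $\operatorname{cost}(\pi,p)$ is convex and continuous in $p$, and that $\sum_\pi p_\pi\operatorname{cost}(\pi,p)\le\Gamma$ for every $p$. Then the minimax theorem gives one $p$ with $\operatorname{cost}(\pi,p)\le\Gamma$ for all $\pi$.

**Step 1: Upper bounds for trees.** A tree is a signed sum of boundedly many box indicators. After ranking the sample in each coordinate, every box is a disjoint union of $O(\log^dN)$ dyadic boxes. Every point lies in $O(\log^dN)$ dyadic boxes. Thus $\gamma_2\lesssim1$ and $H\approx1$.

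Since $I_\pi=\pi_0(\pi_0-\pi)/2$, the weight $w\equiv\varepsilon$ gives $D(\varepsilon)^2\le\kappa_\varepsilon(\Pi,1)^2/\varepsilon\lesssim1/\varepsilon$.

Alternatively, take $\phi=0$ and $w=\varepsilon+\sum_\pi p_\pi I_\pi$. The cost $N\mathbb E[I_\pi/w]$ has $p$-average at most $N$. So $D(\varepsilon)^2\le N$.

**Step 2: Lower bound for trees.** Let $m=\lfloor\min(N,1/\varepsilon)/4\rfloor$. By (5), we may assume $m\ge1$. Cut the cube into $m$ parallel axis-aligned slabs of probability $1/m$. Let $\Pi'$ consist of $\pi_0\equiv-1$ and the net approximations of the trees that treat one slab.

Every admissible $w$ has $\mathbb Ew\le3/(2m)$. So some slab $S$ has $\mathbb E[w\mathbf 1_S]\le3/(2m^2)$. For $v=\mathbf 1_S$,

$$Q(v)\le(1/m+1/N)\,\mathbb E[w\mathbf 1_S]\le2/m^3.$$

The policy for this slab has $\langle I_\pi,v\rangle-\varepsilon\ge1/(2m)$. Now (4) gives $D(\varepsilon)^2\ge m/8$.

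**Step 3: Upper bounds for linear rules.** Any $N$ points in $\mathbb R^d$ have halfspace discrepancy $O(N^{1/2-1/(2d)})$ (Matoušek, 1995; for $d=1$, alternate the signs). This bounds $H$.

To bound $D$, split the cube into the two regions where $\pi_0$ is constant. On each region, $I_\pi$ is the indicator of a halfspace $E_\pi$. Group the policies by the orthant of its normal. There are at most $2^{d+1}$ pairs of a region and a group. Averaging their weights and concatenating their rescaled features loses only a constant factor, so we treat one pair. Reflect coordinates so that every $E_\pi$ is an increasing set.

On the region, use the weight $F=\varepsilon+\sum_\pi p_\pi\mathbf 1_{E_\pi}$, which is coordinatewise nondecreasing. For a dyadic cube $A$ with lower and upper corners $A^-$ and $A^+$, put $o(A)=\log\{F(A^+)/F(A^-)\}$. The cubes of side $2^{-j}$ form at most $d2^{j(d-1)}$ diagonal chains, and $o$ telescopes along each chain. Hence

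$$\sum_{A\text{ of side }2^{-j}}o(A)\le d\,2^{j(d-1)}\log(1+1/\varepsilon).\tag{10}$$

Use the levels $0,\dots,J$, where $2^J$ is a large constant multiple of $M$. Take the features $\phi_A=\{F(A^-)/(J+1)\}^{1/2}\mathbf 1_A$, restricted to the region. Then $\|\phi\|^2\le F$.

The set $E_\pi$ is the disjoint union of the maximal cubes with $A^-\in E_\pi$ and a remainder. The remainder consists of the points of $E_\pi$ whose level-$J$ cube has its lower corner outside $E_\pi$.

A maximal cube contributes $(J+1)/F(A^-)$ to $\|\alpha_\pi\|^2$. Under $\pi\sim p$, a cube $A$ with parent $\widehat A$ is maximal with probability $F(A^-)-F(\widehat A^-)$. Its average contribution is therefore at most $(J+1)\,o(\widehat A)$. The root contributes at most $J+1$. By (10), the average of $\|\alpha_\pi\|^2$ is $\lesssim M^{d-1}$.

If $M=N^{1/d}$, put the remainder in $r_\pi$. Its average cost is at most

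$$CN2^{-Jd}\sum_{A\text{ of side }2^{-J}}o(A)\lesssim M^{d-1}.$$

If $M=1/\varepsilon$, put it in $z_\pi$. It meets at most one cube in each diagonal chain, so its probability is at most $C2^{-J}\le\varepsilon/2$.

All these costs are convex in $p$. The averaging argument gives $D(\varepsilon)^2\lesssim M^{d-1}$.

**Step 4: Lower bounds for linear rules.** The exponent for halfspace discrepancy is due to Alexander (1990). We need a version that allows $L^1$ errors, which we prove by a Fourier argument in the tradition of Beck and Chen (1987).

Take $\pi_0\equiv-1$, $\Pi'=\Pi$, and any weight with $\mathbb Ew\le2$. Center the cube at the origin, and let $\mathcal B$ be its inscribed ball. Let $f_P\ge f_{\min}$ be the density of $P$.

Choose a smooth $\psi$ supported in $[-1,1]$ with $|\psi|\le1$, $\int_0^1\psi>0$ and $|\widehat\psi(\xi)|^2\le C|\xi|^{d-1}$. A small multiple of the $d$th derivative of a bump $\varphi$ with $\varphi^{(d-1)}(0)<0$ will do.

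Let $\theta$ be a uniform unit vector and $y$ be uniform on $[-1/4,1/4]$. Define

$$v(x)=\psi\Big(\frac{\theta'x-y}\delta\Big)\mathbf 1_{\mathcal B}(x)\frac{f_{\min}}{f_P(x)}.$$

Then $\|v\|_\infty\le1$ and $\mathbb E_{\theta,y}v(x)^2\le C\delta$. The cross-sectional area of $\mathcal B$ is positive and Lipschitz on $[-3/8,3/8]$. Hence $\langle v,\mathbf 1\{\theta'x>y\}\rangle\ge c\delta$ for all $\delta$ below a constant $\delta_0$.

For any $h$, Plancherel's theorem in $y$, followed by polar coordinates, gives

$$\mathbb E_{\theta,y}\langle v,h\rangle^2\le C\,\mathbb E_\theta\int\delta^2|\widehat\psi(\delta\xi)|^2\,|\widehat{h\mathbf 1_{\mathcal B}}(\xi\theta)|^2d\xi\le C\delta^{d+1}\mathbb Eh^2.$$

Apply this to the coordinates of $\phi$ to get $\mathbb E_{\theta,y}Q(v)\le C(\delta^{d+1}+\delta/N)$. Now apply (4) to the net approximation of each halfspace and average:

$$c\delta-\frac1{NT}-\varepsilon\le C\kappa\sqrt{\delta^{d+1}+\delta/N}.$$

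Take $\delta=C'/M$ with $C'$ large. If $\delta\le\delta_0$, this gives $\kappa^2\ge c'M^{d-1}$. Otherwise $M$ is bounded and (5) suffices. This proves the lower bound on $D(\varepsilon)$.

Finally, $I_\pi=(\pi+1)/2$ is an average of two members of $\Pi$. So $\kappa_\varepsilon(\Pi,1)\ge\kappa_\varepsilon(\{I_\pi\},1)$. Taking $\varepsilon=1/N$ in Lemma B.3 yields $H\gtrsim N^{1/2-1/(2d)}$. ∎
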